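# On Uniform Deviations of Empirical Risks with Overlapping Windows and Arbitrarily Many Lags

Claude

*Autonomous unpublished manuscript*

## Abstract

An autoregression with $r$ lags is fitted on $n$ overlapping windows of one time series. Blocking arguments count these as about $n/r$ independent observations, and for general classes of decision rules this loss is real. We show that for linear predictors with convex Lipschitz loss, the overlap costs only logarithmic factors. The uniform deviation over predictors with $v$ nonzero coefficients and bounded Euclidean norm has the optimal order $\sqrt{v/n}$, up to such factors. The series needs thin tails, rapidly decaying dependence and a nondegenerate covariance. It can be unbounded, discrete, nonlinear and not strong mixing. For autoregression with $\ell_1$-loss, and for sign classification under a density condition, we obtain uniform convergence with nearly $n$ selected lags.

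**Keywords:** autoregression, dependence, empirical risk, overlapping windows, uniform deviation, variable selection

## 1. Introduction

The performance of empirical risk minimization over a set $B$ is controlled by the uniform deviation $\sup_{b\in B}|\hat R(b)-R(b)|$, where $\hat R$ is an empirical risk and $R=E\hat R$. For a linear predictor,
$$\hat R(b)=n^{-1}\sum_{t=1}^n g(b'x_t),$$
where $x_t$ collects the response and the regressors and $g$ is a loss such as $|\cdot|$. Suppose $B$ consists of vectors of bounded Euclidean norm with at most $v$ nonzero components. With independent subgaussian $x_t$, the uniform deviation has order $\sqrt{v/n}$, up to logarithms.

Jiang (2009) studied this problem for unbounded time series that need not be strong mixing. His examples are autoregression with $\ell_1$-loss and sign classification with variable selection. He obtained rates close to $n^{-1/2}$ when both $v$ and the number of lags $r$ are at most powers of $\ln n$. It is natural to ask how large $r$ and $v$ can be, and what they cost.

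The obstacle is that $x_t$ is a window of length $r$. Even for an independent series, the windows are dependent over $r$ steps. Blocking (Yu, 1994) therefore gives the rate $\sqrt{rv/n}$. A bounded difference inequality and a covering argument give $v/\sqrt n$. For a full autoregression both require $n\gg r^2$. Section 2.2 shows that no argument based only on mixing and the size of the class can do better.

We prove that, with high probability and simultaneously for all $b$ and all convex 1-Lipschitz $g$,
$$|\hat R(b)-R(b)|\le(\text{logarithmic factors})\times|b|\sqrt{|b|_0/n}.$$
Here $|b|$ is the Euclidean norm and $|b|_0$ is the number of nonzero components. The window length enters only through its logarithm, and no model is assumed to be correct.

Section 2 states the inequality and reduces it to a bound for the empirical characteristic function, which is proved in Section 3. Sections 4 and 5 treat a continuous and a discontinuous loss. Related work is discussed in Section 6.

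## 2. An Inequality

Let $\{Z_t\}$ be iid, and let $X_t=G(\dots,Z_{t-1},Z_t,Z_{t+1},\dots)\in\mathbb R^k$ have mean zero and finite variance. Write $\|\cdot\|_p$ for the $L_p$ norm. Dependence and unboundedness are measured by
$$\nu_L=\|X_0-E(X_0|Z_{-L},\dots,Z_L)\|_2,\qquad \tau_L=\|X_0I(|X_0|>L)\|_2 .$$

Let $x_t=(X_t',\dots,X_{t-r+1}')'$, and let $\lambda>0$ be the smallest eigenvalue of its covariance matrix. A parameter is $b=(b_0',\dots,b_{r-1}')'$ with $b_j\in\mathbb R^k$. We put $b_j=0$ for all other $j$. Define
$$W_t(b)=b'x_t=\sum_m b_{t-m}'X_m,\qquad \Delta_g(b)=n^{-1}\sum_{t=1}^n\{g(W_t(b))-Eg(W_t(b))\}.$$
Let $\mathcal L$ consist of all convex 1-Lipschitz functions on $\mathbb R$, together with $w\mapsto e^{iw}$.

**Theorem 1** *There is an absolute constant $C$ such that, for all positive integers $n,r$ and every integer $L\ge\max\{10,k,1/\lambda,\ln(n+r)\}$,*
$$P\Big[\sup_{g\in\mathcal L}\ \sup_{b\ne0}\frac{|\Delta_g(b)|}{|b|\sqrt{|b|_0/n}}>L^C\Big]\le e^{-L}+2L(n+r)\nu_L+2L(n+r)\tau_L. \tag{1}$$

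### 2.1 Remarks

1. Like the triplex inequality of Jiang (2009), the bound has an exponential term, a dependence term and a tail term. It is already uniform, and no covering number multiplies these terms. If $\nu_L$ and $\tau_L$ decay exponentially, $L$ can be a power of $\ln(n+r)$. We have not optimized $C$, which is large.

2. The rate is optimal up to the factor $L^C$. Let $X_t$ be iid $N(0,1)$, let $v\le\min(n,r)$, and let $b$ have $v$ consecutive entries $v^{-1/2}$ and no others. For $g(w)=w$, the variable $\Delta_g(b)$ is normal with variance at least $v/(2n)$. The same lower bound applies to the $\ell_1$-loss with a free intercept, since $|w+u|-u\to w$ as $u\to\infty$.

3. The coefficient $\nu_L$ describes near epoch dependence on an independent sequence (Davidson, 1994, Chapter 17). Neither strong mixing nor a density is required. The eigenvalue $\lambda$ is bounded below, uniformly in $r$, when the spectral density is.

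4. The class $\mathcal L$ contains the absolute, quantile and Huber losses. Intercepts and nonzero means are absorbed into $g$. Nonlinear functions $h(x)=\int e^{ib'x}\mu(db)$ are also covered, with deviation at most $L^Cn^{-1/2}\int|b|\sqrt{|b|_0}\,|\mu|(db)$.

### 2.2 An Example Where Overlap Is Costly

Let $X_t$ be iid and continuous. From each $X_t$ extract a uniform priority in $[0,1]$ and an independent uniform label in $\{1,\dots,r\}$. Let $h(x_t)$ be the label of the observation with smallest priority in the window. This is the selection rule of Schleimer, Wilkerson and Aiken (2003). Consider the $2^r$ functions $I[h(x_t)\in A]$ with $A\subset\{1,\dots,r\}$.

The selected observation changes from one window to the next with probability $2/(r+1)$. Hence the set of labels seen in $n$ windows has expected size at most $1+2n/r$. Taking $A$ to be this set gives
$$E\sup_A\Big|n^{-1}\sum_{t=1}^nI[h(x_t)\in A]-\frac{\operatorname{card}A}{r}\Big|\ge1-\frac1r-\frac{2n}{r^2}.$$
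This class has Vapnik–Chervonenkis dimension $r$, yet uniform convergence needs $n$ of order at least $r^2$. A proof of Theorem 1 must therefore use the linear structure of $W_t(b)$.

### 2.3 Proving the Inequality

We write $A\lesssim B$ if $A\le L^CB$ for an absolute constant $C$. Since $L\ge10$, this absorbs numerical constants and powers of $\ln(n+r)$. We write $\Delta$ for $\Delta_g$ with $g(w)=e^{iw}$. The main work concerns bounded series with a finite range of dependence.

**Condition (A):** *$X_m$ is a fixed function of $(Z_m,\dots,Z_{m+\ell})$ with $EX_m=0$ and $|X_m|\le L$, where $L\ge\max\{10,k,\ell,1/\lambda,\ln(n+r)\}$.*

**Proposition 1** *Assume (A), and let $1\le v\le kr$.*

*(a) The variable $H=\sup\{(\sum_{t=1}^nW_t(b)^2)^{1/2}:|b|\le1,\ |b|_0\le2v\}$ satisfies $\|H\|_{2L}\lesssim\sqrt n+\sqrt v$.*

*(b) If $v\le n$, then $\big\|\sup_{0<|b|_0\le v}|\Delta(b)|/|b|\big\|_L\lesssim\sqrt{v/n}$.*

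Part (a) is of a known type and is proved in the Appendix. Part (b) is proved in Section 3. We will also use
$$\sum_{m\ge1}m^{-2}\min(1,am)\le a\{3+\ln(1/a)\},\qquad 0<a\le1. \tag{2}$$

**Proof for Theorem 1** First assume (A). Apply Proposition 1 to $O(L)$ geometrically spaced values of $v$, add the normalized variables, and use Markov's inequality. With probability at least $1-e^{-L}$, the bounds in (a) and (b) then hold for the variables themselves, for every $v$. We work on this event. Fix $b$, and put $v=|b|_0$ and $\delta=\sqrt{v/n}$.

If $v>n$, then (a) gives $|\Delta_g(b)|\le n^{-1}\sum_t(|W_t|+E|W_t|)\lesssim|b|\delta$ for all $g\in\mathcal L$.

If $v\le n$, only convex $g$ remain to be treated. By rescaling $g$ we may take $|b|=1$, so that $|W_t|\le R=L\sqrt n$. On $[-R,R]$ we can write $g(w)=\text{const}+\int|w-u|\mu(du)$, where $\mu$ is a signed measure on $[-R,R]$ of total variation at most 2. For $|z|\le2R$,
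$$|z|=R-\frac{8R}{\pi^2}\sum_{m\text{ odd}}m^{-2}\cos\frac{\pi mz}{2R}.$$
By (b) and (2), $|\Delta_g(b)|\lesssim R\sum_mm^{-2}\min(1,\delta m/R)\lesssim\delta$.

Now consider a general series. We may assume that the right side of (1) is below one. Let $\tilde X_t$ be the centered version of $E[X_tI(|X_t|\le L)\,|\,Z_{t-L},\dots,Z_{t+L}]$. Then $\|X_t-\tilde X_t\|_2\le e_L:=\nu_L+\tau_L$ and $\sqrt r\,e_L\le1/(2L)$. Thus $\tilde W_t(b)$ has standard deviation at least $|b|/(2\sqrt L)$. After a shift of the index of $Z$, the series $\tilde X$ satisfies (A) with $4L$ in place of $L$.

Every $g\in\mathcal L$ is 1-Lipschitz, so
$$|\Delta_g(b)-\tilde\Delta_g(b)|\le|b|\sqrt{|b|_0}\,\Big\{n^{-1}\sum_{m=2-r}^n|X_m-\tilde X_m|+e_L\Big\}. \tag{3}$$
By Markov's inequality, the quantity in braces exceeds $n^{-1/2}$ with probability at most $2(n+r)e_L$. Q.E.D.

## 3. Uniform Deviation of the Characteristic Function

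Condition (A) is in force throughout this section, and $v\le n$.

Ordinary chaining compares $\Delta(b)$ with $\Delta(c)$ for a nearby $c$. We compare $\Delta(b)$ with a multiple $w\Delta(c)$, where $|w|\le1$. The difference $d=b-c$ need not be short. It only needs to have a small norm as a convolution operator, and this can be arranged with few points $c$.

### 3.1 Two Tools

Let $\|\cdot\|_{\psi_2}$ denote the subgaussian norm. We use the standard bound
$$\Big\|\max_{h\le M}|\xi_h|\Big\|_{2L}\lesssim\sqrt{1+\ln M}\ \max_h\|\xi_h\|_{\psi_2}. \tag{4}$$

**Lemma 1** *Let $\xi_t$ be finitely many complex functions of the $Z_m$, and suppose each $Z_m$ is an argument of at most $D$ of them. Then $\|\sum_t(\xi_t-E\xi_t)\|_{\psi_2}^2\lesssim D\sum_t\|\xi_t\|_{\psi_2}^2$.*

**Proof** For nonnegative $F_t$ with this pattern of arguments, the inequality of Finner (1992) states that $E\prod_tF_t\le\prod_t(EF_t^D)^{1/D}$. Apply it to the moment generating functions of the real and imaginary parts. Q.E.D.

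Put $q=2\ell+1$. The part of $W_t(b)$ that can depend on $X_m$ is
$$V_{t,m}(b)=\sum_{|u|\le\ell}b_{t-m-u}'X_{m+u}.$$
For a sequence $y=(y_m)$ in $\mathbb R^k$, define an operator $A=A(d,b,y)$ on $f\in\mathbb C^n$ by
$$(Af)_m=\sum_{t=1}^nd_{t-m}\exp\Big(-i\sum_{|u|\le\ell}b_{t-m-u}'y_{m+u}\Big)f_t .$$
Let $N_b(d)$ be the supremum of its Euclidean operator norm over all $y$ with $\sup_m|y_m|\le L$. This is a nonrandom norm in $d$. The case $b=0$ is plain convolution, and $|d|\le N_0(d)\le N_b(d)$.

**Lemma 2** *(a) $N_b(d)\le N_c(d)+qL|d||b-c|$.*

*(b) Let $J$ be a set of lags such that $|c_{j+u}|\le L^{-8}$ for $j\in J$ and $|u|\le\ell$. Let $s\ge1$ be an integer. Any set of vectors supported on $J$ with $\ell_1$ norm at most $a$ can be split into at most $e^{2Ls}$ pieces of $N_c$-diameter $\lesssim a/\sqrt s$.*

The proof is in the Appendix.

### 3.2 A Sum with Anticipating Coefficients

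The central quantity is
$$S(b,d)=\sum_m\sum_{t=1}^nd_{t-m}'X_m\exp\{iW_t(b)-iV_{t,m}(b)\}.$$
The coefficient of $X_m$ is independent of $X_m$. However, it depends on both the past and the future, so $S$ is not a martingale. The next lemma shows that it obeys a maximal inequality of the same form as one.

**Lemma 3** *Let $\bar\omega\ge1$. Consider $M$ nonrandom pairs $(b,d)$ with $|b|\le\bar\omega$, $|b|_0\le2v$ and $d\ne0$. Then*
$$\Big\|\max\frac{|S(b,d)|}{N_b(d)}\Big\|_L\lesssim\bar\omega\sqrt{n(1+\ln M)}.$$

**Proof** It suffices to treat the part $S_I$ of the sum in which $m$ runs over one residue class $I$ modulo $q$. The intervals $[m-\ell,m+\ell]$, $m\in I$, partition the integers, so $W_t=\sum_{m\in I}V_{t,m}$. We keep only those $m$ whose interval meets $[2-r,n]$. For $T\subset I$, put
$$f_t^T=\exp\Big(i\sum_{m\in I\setminus T}V_{t,m}\Big),\qquad a_m^T=\sum_td_{t-m}f_t^T .$$
Then $S_I=\sum_{m\in I}X_m'a_m^{\{m\}}$.

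We delete intervals at random. Let $U_m$, $m\in I$, be independent uniform variables on $[0,1]$, independent of the data. Write $E_U$ for integration over them, and let $T_p=\{m:U_m\le p\}$. Define
$$F_p=\sum_{m\in I}X_m'E_Ua_m^{T_p\cup\{m\}}.$$
The sets $T_p\cup\{m\}$ and $T_{2p}\cup\{m\}$ do not depend on $U_m$. Hence, for $p\le1/4$,
$$F_p-F_{2p}=p^{-1}E_U\sum_{m\in T_p}X_m'u_m,\qquad u_m=a_m^{T_p}-a_m^{T_{2p}}.$$

Let $Q^2=\sum_{m\in T_p}|u_m|^2$. Let $Y$ be the maximum of $|\sum_{m\in T_p}X_m'u_m|/Q$ over the $M$ pairs, with $0/0=0$. For fixed $U$, the $X_m$ with $m\in T_p$ are mutually independent and independent of all the coefficients $u_m$. Hoeffding's inequality, applied conditionally, and (4) give $\|Y\|_{2L}\lesssim\sqrt{1+\ln M}$ for each $U$. By Jensen's inequality, $(E_UY^2)^{1/2}$ satisfies the same bound. The Cauchy–Schwarz inequality gives
$$|F_p-F_{2p}|\le p^{-1}(E_UY^2)^{1/2}(E_UQ^2)^{1/2}. \tag{5}$$

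We bound $E_UQ^2$ with the data held fixed. Let $A=A(d,b,X)$. If $m\notin T$, then $a_m^{T\cup\{m\}}=(Af^T)_m$. The event $U_m>2p$ has probability at least $1/2$, so
$$E_UQ^2=p\sum_{m\in I}E_U\big|a_m^{T_p\cup\{m\}}-a_m^{T_{2p}\cup\{m\}}\big|^2\le2p\,E_U\big|A(f^{T_p}-f^{T_{2p}})\big|^2 .$$
Moreover,
$$E_U|f_t^{T_p}-f_t^{T_{2p}}|^2\le E_U\Big(\sum_{m\in I}I(p<U_m\le2p)V_{t,m}\Big)^2\le p^2W_t^2+pqL^2|b|^2 .$$
Therefore $E_UQ^2\lesssim p^2N_b(d)^2\bar\omega^2(H^2+n)$. The factor $p^2$ cancels the factor $p^{-1}$ in (5). Hölder's inequality and Proposition 1(a) now give the claimed bound for $F_p-F_{2p}$, uniformly in $p$.

The same argument applies to $F_{1/2}=2E_U\sum_{m\in T_{1/2}}X_m'a_m^{T_{1/2}}$, where simply $Q\le N_0(d)\sqrt n$. Finally,
$$|S_I-F_p|\le2Ln\sqrt r\,|d|\,P(T_p\ne\emptyset)\lesssim N_b(d)\quad\text{when }p\le(n+r)^{-3}.$$
Telescoping over the $O(L)$ dyadic values of $p$ down to this level completes the proof. Q.E.D.

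### 3.3 Comparing Two Parameters

Define
$$R_t(b,d)=i\sum_md_{t-m}'X_m\{1-e^{-iV_{t,m}(b)}\},\qquad\gamma(b,d)=ER_t(b,d),$$
$$B(b,d)=iS(b,d)+\sum_{t=1}^n\{R_t(b,d)-\gamma(b,d)\}e^{iW_t(b)} .$$
Given $b$ and $c$, write $d=b-c$ and $b^\theta=c+\theta d$ for $0\le\theta\le1$.

We say that $c$ *dominates* $b$ if $\operatorname{Re}\int_0^1\gamma(b^\theta,d)\,d\theta\le0$. Exchanging $b$ and $c$ changes the sign of this integral. Thus, of any two points, at least one dominates the other, and each point dominates itself.

We call $b$ and $c$ *$\varepsilon$-compatible* if $|b_{j+u}|\le\varepsilon$ and $|c_{j+u}|\le\varepsilon$ whenever $d_j\ne0$ and $|u|\le\ell$.

**Lemma 4** *Suppose $c$ dominates $b$, and the two are $\varepsilon$-compatible with $\varepsilon\le L^{-8}$. There is a nonrandom function $w$ with $|w(\theta)|\le\exp\{-\theta(1-\theta)|d|^2/(4L)\}$ such that*
$$\Delta(b)=w(0)\Delta(c)+n^{-1}\int_0^1w(\theta)\{B(b^\theta,d)-EB(b^\theta,d)\}\,d\theta. \tag{6}$$

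**Proof** Put $w(\theta)=\exp\int_\theta^1\gamma(b^\eta,d)\,d\eta$. The definitions give
$$\frac{d}{d\theta}\Big\{w(\theta)\sum_te^{iW_t(b^\theta)}\Big\}=w(\theta)B(b^\theta,d).$$
Integrating and subtracting expectations gives (6).

Let $\phi=\ln|w|$. Then $\phi(1)=0$, and $\phi(0)\le0$ by domination. Also,
$$\phi''(\theta)=\operatorname{Re}\sum_mE\big[d_{t-m}'X_m\,V_{t,m}(d)\,e^{-iV_{t,m}(b^\theta)}\big].$$
Without the exponential factor, this sum equals $\operatorname{Var}W_t(d)\ge|d|^2/L$. In each nonzero term, compatibility gives $|V_{t,m}(b^\theta)|\le qL\varepsilon$. The exponential factor therefore changes the sum by at most $q^2L^3\varepsilon|d|^2\le|d|^2/(2L)$. Hence $\phi''\ge|d|^2/(2L)$, which gives the bound on $w$. Q.E.D.

### 3.4 Nets and Chaining

Fix a radius $\omega\in[1/n,2\sqrt n]$ and put $\bar\omega=\max(1,\omega)$. Let
$$\mathcal G=\{b\in(\omega/n^2)\mathbb Z^{kr}:|b|\le\omega,\ |b|_0\le v\}.$$
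Then $\ln\operatorname{card}\mathcal G=O(Lv)$. In the following nets, the error $N_{b^\theta}(d)$ is small relative to the length of $d$.

**Lemma 5** *For each integer $s\ge L^{16}\bar\omega^2$, there is a set $\mathcal N_s\subset\mathcal G$ with $\ln\operatorname{card}\mathcal N_s\lesssim s$ and the following property. Each $b\in\mathcal G$ is dominated by some $c\in\mathcal N_s$ that is $(\omega/\sqrt s)$-compatible with $b$ and satisfies*
$$N_{b^\theta}(d)\lesssim(|d|+|d|^2)\sqrt{v/s},\qquad0\le\theta\le1. \tag{7}$$
*For $s\ge v$ one can take $\mathcal N_s=\mathcal G$.*

**Proof** For $s\ge v$, take $c=b$. Suppose $s<v$, and put $\varepsilon=\omega/\sqrt s\le L^{-8}$.

Each $b\in\mathcal G$ has at most $s$ lags with $|b_j|>\varepsilon$. Place two points in the same initial cell if they have the same set of such lags and agree at all lags within distance $\ell$ of that set. There are at most $(r+1)^s(2n^2+1)^{kqs}$ initial cells. Each has Euclidean diameter at most $2\omega$, and any two of its points are $\varepsilon$-compatible.

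We refine the cells in stages $\rho=2\omega,\omega,\omega/2,\dots$. At stage $\rho$ every cell has diameter at most $\rho$, and we treat it as follows.

(i) Choose a point $c^*$ in the cell. Differences from $c^*$ have $\ell_1$ norm at most $\rho\sqrt{2v}$. By Lemma 2(b), the cell splits into at most $e^{2Ls}$ pieces of $N_{c^*}$-diameter $\lesssim\rho\sqrt{v/s}$.

(ii) In any finite set, some point dominates at least half of the points. Repeating this choice, we find in each piece at most $1+\log_2\operatorname{card}\mathcal G$ points that together dominate the piece. Add them to $\mathcal N_s$, and attach each $b$ in the piece to one such point $c$ that dominates it.

(iii) If $|b-c|>\rho/4$, this choice of $c$ is final. Since $|b^\theta-c^*|\le\rho<4|d|$, Lemma 2(a) gives (7). The remaining points attached to $c$ form a new cell of diameter at most $\rho/2$.

After $O(L)$ stages, $\rho<\omega/n^2$ and each remaining cell is a single point. Add these points to $\mathcal N_s$ and take $c=b$ for them. Each stage multiplies the number of cells by at most $e^{O(Ls)}$, so $\ln\operatorname{card}\mathcal N_s\lesssim s$. Q.E.D.

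**Proof for Proposition 1(b)** Put $\delta=\sqrt{v/n}$, $M_s=\max_{b\in\mathcal N_s}|\Delta(b)|$ and $s_0=\lceil L^{16}\bar\omega^2\rceil$.

*The first net.* For $b\in\mathcal G$, Lemma 1 gives $\|W_t(b)\|_{\psi_2}\lesssim\omega$. Hence $\|e^{iW_t(b)}-1\|_{\psi_2}\lesssim\min(1,\omega)$. Each $Z_m$ enters at most $v(\ell+1)$ of these variables. Lemma 1 and (4) yield
$$\|M_{s_0}\|_L\lesssim\bar\omega\min(1,\omega)\delta=\omega\delta .$$

*One step.* Let $s_0\le s<v$. To each $b\in\mathcal N_{2s}$ attach the point $c\in\mathcal N_s$ given by Lemma 5. For fixed $\theta$, let
$$Y(\theta)=\max_{b\in\mathcal N_{2s},\,d\ne0}\frac{|B(b^\theta,d)-EB(b^\theta,d)|}{|d|+|d|^2}.$$
We claim that
$$\|Y(\theta)\|_L\lesssim\bar\omega\sqrt{nv}. \tag{8}$$

By Lemma 3 and (7), the term $S$ and its expectation contribute $\lesssim\bar\omega\sqrt{ns}\sqrt{v/s}$, as required.

For the other term of $B$, put $\varepsilon=\omega/\sqrt s$. The $m$th summand of $R_t$ is bounded by $qL^2\varepsilon|d_{t-m}|$ and depends only on $Z_{m-\ell},\dots,Z_{m+2\ell}$. Lemma 1 gives $\|R_t-\gamma\|_{\psi_2}\lesssim\varepsilon|d|$. The variable $(R_t-\gamma)e^{iW_t}$ has the same norm and involves at most $2v$ lags. By Lemma 1 again, its centered sum over $t$ has subgaussian norm $\lesssim\varepsilon|d|\sqrt{nv}$. The maximum costs a factor $\lesssim\sqrt s$ by (4), and $\varepsilon\sqrt s=\omega$. This proves (8).

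The weight in Lemma 4 satisfies $|w|\le1$ and $\int_0^1|w|\le17L/(1+|d|^2)$. Since $|d|^2\le16n$, the quantity $(1+|d|^2)^{1/L}$ is bounded by an absolute constant. Hölder's inequality gives
$$\int_0^1|w|Y\le\Big(\int_0^1|w|\Big)^{1-1/L}\Big(\int_0^1Y^L\Big)^{1/L}\lesssim\frac{1}{1+|d|^2}\Big(\int_0^1Y^L\Big)^{1/L}.$$
We have $(|d|+|d|^2)/(1+|d|^2)\le4\min(1,\omega)$ and $|w(0)|\le1$. Thus (6) and (8) imply
$$\|M_{2s}\|_L\le\|M_s\|_L+L^C\omega\delta .$$

*Conclusion.* After $O(L)$ steps the net is $\mathcal G$. Rounding a $v$-sparse vector toward zero onto the grid changes $\Delta$ by at most $2L\omega/n$. Therefore
$$\Big\|\sup_{|b|\le\omega,\,|b|_0\le v}|\Delta(b)|\Big\|_L\lesssim\omega\delta .$$
Using $O(L)$ dyadic values of $\omega$ proves the assertion for $1/n\le|b|\le\sqrt n$.

For $|b|>\sqrt n$, it follows from $|\Delta|\le2$. For $|b|\le1/n$, let $\bar x=n^{-1}\sum_tx_t$. Taylor's formula gives
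$$\Big|\frac{\Delta(b)}{|b|}-\frac{ib'\bar x}{|b|}\Big|\le L^2v|b|\le L^2\delta .$$
The second fraction does not change when $b$ is rescaled, so this case reduces to $|b|=1/n$. Q.E.D.

## 4. A Continuous Example

Consider predicting a scalar series $Y_t=X_t$ from $r$ of its lags, with empirical risk
$$\hat R(b,u)=n^{-1}\sum_{t=1}^n|Y_t-u-b_1Y_{t-1}-\dots-b_rY_{t-r}| .$$

**Condition (B1):** *$\nu_L+\tau_L\le K\exp(-L^\kappa/K)$ for all $L$, for some $K\ge1$ and $\kappa\in(0,1]$.*

**Condition (B2):** *The spectral density of the series is bounded away from zero.*

**Condition (B3):** *$r=O(n^M)$ for some $M>0$.*

Apply Theorem 1 to the vector $(1,-b_1,\dots,-b_r)'$ and the loss $g(w)=|w-u|$, with $L=\lceil(\ln n)^{2/\kappa}\rceil$. This gives the following result.

**Proposition 2** *Under (B1) to (B3), there is a constant $C'$ depending only on $\kappa$ such that, for every $A>0$,*
$$P\Big[\sup_{b,u}\frac{|\hat R(b,u)-R(b,u)|}{(1+|b|)\sqrt{1+|b|_0}}>\frac{(\ln n)^{C'}}{\sqrt n}\Big]=O(n^{-A}).$$

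An empirical risk minimizer over $\{|b|\le C_b,\ |b|_0\le v\}$ therefore has excess risk $O_P((\ln n)^{C'}\sqrt{v/n})$. In particular, a full autoregression over a Euclidean ball is risk consistent with $r=n/(\ln n)^{2C'+1}$ lags. Taking $L$ to be a small power of $n$ replaces the logarithmic factor by $n^{\gamma_1}$, for any $\gamma_1>0$. The probability is then $O(e^{-c_1n^{c_2}})$, which is the form used by Jiang (2009).

The model in Section 4 of that paper is $Y_t=\sum_{j\ge0}\theta_jZ_{t-j}$, with exponentially decaying coefficients and innovations having an exponential moment. It satisfies (B1), and for it (B2) can be dropped. To see this, apply Theorem 1 to the innovations, with parameter the convolution of $(1,-b)$ and $(\theta_0,\dots,\theta_L)$. This vector has norm at most $(1+|b|)\sum_j|\theta_j|$ and at most $(L+1)(1+|b|_0)$ nonzero entries. The omitted part of the moving average is bounded as in (3).

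## 5. A Discontinuous Example

Let $X_t=(y_t,z_t')'$, where $z_t$ holds exogenous variables. The sign classification loss is
$$\rho_t(b,u)=|I(y_t>u_0)-I(b'x_t>u)|,$$
where the fixed threshold $u_0$ allows for centering. For prediction, $b$ gives no weight to the current $y_t$.

**Condition (C1):** *$P(|b'x_t-u|\le\eta)\le L\eta$ for all unit vectors $b$, all $u$ and all $\eta>0$.*

For example, let $X_t$ be a linear process, such as a stable ARX system, whose innovations have independent coordinates with variance one and densities bounded by $K$. A linear combination of such coordinates with a unit coefficient vector has density at most $\sqrt2K$ (Rudelson and Vershynin, 2015, Theorem 1.2). So (C1) holds when $L\ge3K/\sqrt\lambda$.

**Proposition 3** *In the setting of Theorem 1, assume (C1). For an absolute constant $C$ and all $v\le n$, the probability*
$$P\Big[\sup_{0<|b|_0\le v,\ u}\Big|n^{-1}\sum_{t=1}^n(\rho_t-E\rho_t)\Big|>L^C(v/n)^{1/4}\Big]$$
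*is at most the right side of (1).*

The proof is in the Appendix. Under (B1) to (B3) and a bounded density, uniform convergence thus holds with $v$ as large as $n$ divided by a power of $\ln n$. This range is optimal up to the logarithm. For an iid normal series, $n$ lags almost surely fit all $n$ signs, while every rule has risk $1/2$.

The $k$ series may themselves be selected from $n^M$ candidates, with $k\le(\ln n)^M$, provided the conditions hold uniformly over the selections. A union bound multiplies the probability by $n^{Mk}$. Under (B1), this is absorbed by taking $L$ to be a higher power of $\ln n$.

## 6. Discussion

For linear predictors with convex Lipschitz loss, $n$ overlapping windows give the same uniform deviation rate as $n$ independent windows, up to logarithms. Section 2.2 shows that this fails for general classes of the same dimension.

General bounds for time series prediction, such as those of Yu (1994), Meir (2000) and Mohri and Rostamizadeh (2008), use blocks at least as long as the window. Results that avoid this cost are known for squared loss. Krahmer, Mendelson and Rauhut (2014) proved the restricted isometry property for partial random circulant matrices, and Yüksel, Even and Flammarion (2025) obtained parametric rates for least squares with long contexts. Both rely on the quadratic form of the loss.

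For the absolute value, Dirksen, Jung and Rauhut (2020) treat circulant matrices with a Gaussian generator and randomly selected rows, with sparsity up to about the square root of the dimension. Dirksen, Mendelson and Stollenwerk (2022) obtain nearly optimal bounds for general sets by adding further random layers to a Gaussian circulant matrix. Such randomization is not available when the series is observed. To our knowledge, the rate in Theorem 1 is new for the $\ell_1$-loss even when the series consists of independent signs.

Several ideas in the proof have earlier sources. Removing a neighborhood of $X_m$ to differentiate a characteristic function is the method of Tikhomirov (1980). Telescoping over nested deletions comes from the work of Feldman and Vondrák (2019) and Bousquet, Klochkov and Zhivotovskiy (2020) on stable algorithms. The moment bound in the latter paper would contribute a term linear in $\ln M$. In Lemma 3, averaging a self-normalized sum over random deletions gives $\sqrt{\ln M}$, which the chaining needs. Lemma 2(b) uses Maurey's empirical method (Carl, 1985; Rudelson and Vershynin, 2008), and Proposition 1(a) is a crude form of the bound of Krahmer, Mendelson and Rauhut.

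Three limitations remain. First, we do not know whether the rate $(v/n)^{1/4}$ for the sign loss can be improved to $(v/n)^{1/2}$. Second, the bound depends polynomially on the number $k$ of series in use. Third, our series are approximable by functions of independent variables, whereas Jiang (2009) also allows a strong mixing base process.

## Appendix A.

**Proof of Lemma 2** (a) The $(m,t)$ entries of $A(d,b,y)$ and $A(d,c,y)$ differ in norm by at most $L|d_j|\sum_{|u|\le\ell}|b_{j-u}-c_{j-u}|$, where $j=t-m$. The sum over $j$ is at most $qL|d||b-c|$. Apply Young's convolution inequality.

(b) Expand the exponential in the definition of $A(d,c,y)$ over multi-indices $\alpha=(\alpha_{u\kappa})$, with $|u|\le\ell$ and $\kappa\le k$. Each monomial in $y$ acts as a diagonal operator of norm at most $L^{|\alpha|}$. Hence
$$N_c(d)\le\sum_\alpha\frac{L^{|\alpha|}}{\alpha!}N_0(d^{(\alpha)}),\qquad d_j^{(\alpha)}=d_j\prod_{u,\kappa}c_{j-u,\kappa}^{\alpha_{u\kappa}}. \tag{9}$$
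By Parseval's identity, $N_0(d)\le\sup_\theta|\sum_jd_je^{ij\theta}|$. By Bernstein's inequality for trigonometric polynomials, this supremum is at most twice the maximum over $8r$ equally spaced points.

A vector $d$ in the given set is the mean of a random vector that equals either zero or $\pm a$ times a coordinate vector supported on $J$. Take independent copies $\xi_1,\dots,\xi_s$ and independent random signs $\sigma_h$, and put $D=\sum_h\sigma_h\xi_h$. Symmetrization gives
$$EN_c\Big(d-s^{-1}\sum_h\xi_h\Big)\le2s^{-1}EN_c(D).$$
Given the $\xi_h$, each coordinate of the Fourier transform of $D^{(\alpha)}$ is a sum of $s$ signs with coefficients at most $aL^{-8|\alpha|}$ in modulus. By (4), $EN_0(D^{(\alpha)})\lesssim aL^{-8|\alpha|}\sqrt s$. Since $\sum_\alpha L^{-7|\alpha|}/\alpha!=\exp(qkL^{-7})\le e$, inequality (9) gives $EN_c(D)\lesssim a\sqrt s$.

Thus $d$ is within $N_c$-distance $\lesssim a/\sqrt s$ of some value of $s^{-1}\sum_h\xi_h$. There are at most $(2kr+1)^s\le e^{2Ls}$ such values. Q.E.D.

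**Proof of Proposition 1(a)** We use the following consequence of the main theorem of Hsu, Kakade and Zhang (2012). If $Ee^{u'X}\le e^{\sigma^2|u|^2/2}$ for all $u$, then for any matrix $\Phi$ and $h>0$,
$$P\big[|\Phi X|>\sigma(\|\Phi\|_{HS}+\sqrt{2h}\,\|\Phi\|_{op})\big]\le e^{-h}.$$
By Lemma 1, the vector of all observations satisfies the hypothesis with $\sigma\lesssim1$. The matrix that maps it to $W(d)=(W_t(d))_{t\le n}$ has Hilbert–Schmidt norm $\sqrt n|d|$ and operator norm $N_0(d)$. So for any $e^{O(Ls)}$ vectors $d$ with $|d|\le2$ and $N_0(d)\lesssim\sqrt{v/s}$,
$$\big\|\max_d|W(d)|\big\|_{2L}\lesssim\sqrt n+\sqrt v. \tag{10}$$

Let $\mathcal E$ be the union, over all supports of size at most $2v$, of $1/2$-nets of the corresponding unit balls. It can be chosen with $e^{O(Lv)}$ points, and $H\le2\max_{b\in\mathcal E}|W(b)|$. Lemma 2(b) with $c=0$ gives maps $\pi_s:\mathcal E\to\mathcal E$ that take at most $e^{2Ls}$ values and satisfy $N_0(b-\pi_sb)\lesssim\sqrt{v/s}$.

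Let $s^*$ be the first power of two that is at least $v$, and consider the chain $0,\pi_1b,\pi_2b,\pi_4b,\dots,\pi_{s^*}b,b$. Each of its $O(L)$ links is covered by (10). For the first link, use $N_0(\pi_1b)\le\sqrt{2v}$. Q.E.D.

**Proof of Proposition 3** We may assume that the right side of (1) is below one, so that $\|X_0\|_2\le L+1$. Work on the event where the supremum in (1) is at most $L^C$. Normalize $|b|=1$, and put $\delta=\sqrt{v/n}$ and $\eta=\sqrt\delta$. Let $W$ denote either $b'x_t$ or $y_t$.

The function $(2-|w-u|/\eta)_+$ is a combination of three absolute values with coefficients of order $1/\eta$. By (C1) and Theorem 1, the event $|W-u|\le\eta$ has both probability and empirical frequency $\lesssim\eta+\delta/\eta$. Markov's inequality and Theorem 1 with $g(w)=|w|$ give the same bound for the event $|W|\ge n$. Off the latter event, we may replace the thresholds $u,u_0$ by their nearest points in $[-n,n]$.

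Let $h(w)$ be the average of $\operatorname{sign}\sin(\cdot/n)$ over $[w-\eta,w+\eta]$. Then $|h|\le1$, and $h(w)=\operatorname{sign}w$ for $\eta<|w|\le2n$. Off the events just considered,
$$\rho_t=\{1-h(y_t-u_0)h(b'x_t-u)\}/2 .$$
The Fourier series of $h$ is $\sum_{m\ge1}c_m\sin(mw/n)$, with $|c_m|\le2\min\{1/m,\ n/(\eta m^2)\}$. Hence $\sum_m|c_m|\lesssim1$, and (2) gives $\sum_m|c_m|\min(1,\delta m/n)\lesssim\delta/\eta$.

The product of the $m$th and $m'$th sines is a combination of four exponentials $e^{ia'x_t}$ with $|a|\le(m+m')/n$ and $|a|_0\le v+1$. By Theorem 1, its deviation is $\lesssim\min(1,\delta m/n)+\min(1,\delta m'/n)$. Summing over $m$ and $m'$ shows that the deviation of $\rho_t$ is $\lesssim\eta+\delta/\eta=2\sqrt\delta$. Q.E.D.
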